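# A SHORT PROOF OF UNIFORM CONVERGENCE FOR ADAPTIVE SAMPLE AVERAGE APPROXIMATION UNDER A STOCHASTIC LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the uniform convergence theorem of Feng, Maggiar, Staum, and Wächter for sample average approximation with adaptive importance sampling. The hypotheses are a compact parameter set, a pointwise strong law of large numbers, and a stochastic Lipschitz condition that has a nonnegative modulus and holds for all parameter pairs on one event of probability one. The proof streamlines the classical finite-net argument into a single estimate, which is used twice. Convergence of optimal values and optimal solutions follows with no further hypotheses.

## 1 INTRODUCTION

Consider a function on a compact set $\mathscr X\subset\mathbb R^n$ that is defined by an integral,

$$g(x)=\int_\Xi G(x,\xi)\,\mathrm d\xi. \tag{1}$$

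Adaptive importance sampling draws $\xi_i$ from a density $\phi_i$ that may be selected after $\xi_1,\dots,\xi_{i-1}$ have been observed. The resulting sample average approximation (SAA) of $g$ is

$$\widehat g_N(x)=\frac1N\sum_{i=1}^N\frac{G(x,\xi_i)}{\phi_i(\xi_i)}. \tag{2}$$

The main theorem of Feng et al. (2018) states that, under a stochastic Lipschitz condition, almost sure convergence of $\widehat g_N(x)$ to $g(x)$ at each $x$ implies almost sure uniform convergence. They obtain it by citing Theorem 3(b) of Andrews (1992). Under additional assumptions, they then relate the two problems

$$\min_{x\in\mathscr X}\ \widehat g_N(x)\qquad\text{and}\qquad\min_{x\in\mathscr X}\ g(x). \tag{3}$$

We prove the theorem directly. The idea is to compare $\widehat g_N$ with a nonrandom step function, obtained by rounding the argument of $g$ to a finite set. If $\widehat g_N$ eventually stays uniformly close to this step function, then its pointwise limit $g$ is uniformly close to it too. One estimate therefore controls both functions.

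Section 2 contains this proof and its consequences for (3). Section 3 allows for convergent nuisance parameters. Together they prove Theorems 1–4 of Feng et al. (2018), with the same numbering and without the additional assumptions of their Theorems 2 and 4. Section 4 shows that our two conventions for reading the Lipschitz condition cannot be dropped. We do not revisit the verification of the assumptions for particular sampling schemes.

Adaptive multiple importance sampling was proposed by Cornuet et al. (2012). Delyon and Portier (2018, Appendix B.2) give a uniform law for adaptive sampling under different hypotheses. Zhang and Li (2024) obtain exponential rates for (2) under boundedness and tail conditions. For independent and identically distributed samples, Tian and Royset (2026) prove strong laws in a Lipschitz pseudometric under additional structural conditions.

### 1.1 Generic Uniform Convergence and Finite Nets

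The closest earlier work is the theory of generic uniform convergence (Newey 1991; Andrews 1992; Pötscher and Prucha 1994). To reach the present theorem by Andrews's route, one identifies $g$ with $\mathrm E[\widehat g_N]$, integrates the Lipschitz bound, and shows that the centered sums are strongly stochastically equicontinuous. A general covering theorem then gives the result.

The shortest alternatives we know come from the textbook fact that a pointwise convergent equicontinuous sequence on a compact set converges uniformly (Rudin 1976, Chapter 7, Exercise 16). This fact does not apply directly to a sample path, because the exceptional null set in the pointwise law depends on $x$. One can pass to a countable dense set and identify the limit by continuity of $g$. One can also repeat the $\varepsilon/3$ argument on a finite net, after obtaining a modulus of continuity for $g$. In related results, continuity of the limit is often simply assumed (Zhang and Li 2024, Theorem 3.10; Montanari and Wang 2026, Lemma A.3).

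Our proof needs no unbiasedness, no equicontinuity of the centered sums, no dense subset, and no preliminary continuity result for $g$. The finite net is classical, as is rounding to it; see, for example, the proof of Theorem 18.14 in Van der Vaart (2000). Our contribution is the arrangement of the argument, not a new compactness principle. The saving is substantial relative to Andrews's route. Relative to the direct $\varepsilon/3$ argument it is modest: the separate step that establishes the regularity of $g$ is absorbed into the main estimate.

## 2 UNIFORM CONVERGENCE

Let $\mathscr X\subset\mathbb R^n$ be nonempty and compact, and let $\Xi\subseteq\mathbb R^d$. The function $G:\mathscr X\times\mathbb R^d\to\mathbb R$ vanishes for $\xi\notin\Xi$, and the integral (1) exists and is finite for each $x$. The random vectors $\xi_1,\xi_2,\dots$ are defined on a probability space $(\Omega,\mathscr G,\mathbb Q)$. Given its predecessors, $\xi_i$ has conditional density $\phi_i$ with support $\Xi_i$. We write $\|\cdot\|_\infty$ for the supremum norm. A statement holds with probability one (w.p. 1) if it is true throughout some event of probability one.

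We use the three assumptions of Feng et al. (2018). The first describes the sampling model and plays no part in the estimates.

**Assumption 1** W.p. 1, $\Xi\subseteq\Xi_i$ for all $i$.

The second is the pointwise law. Its null set may depend on $x$.

**Assumption 2** For each $x\in\mathscr X$, $\widehat g_N(x)\to g(x)$ w.p. 1.

The third is the version of Andrews's condition S-LIP for the estimator (2).

**Assumption 3** There are a nonrandom function $\gamma:\mathbb R_+\to\mathbb R_+$ with $\lim_{\delta\downarrow0}\gamma(\delta)=0$ and possibly random measurable functions $\gamma_i:\Xi_i\to\mathbb R$ such that

$$\sup_{N}\frac1N\sum_{i=1}^N\mathrm E[\gamma_i(\xi_i)]<\infty, \tag{4}$$

$$\frac1N\sum_{i=1}^N\big(\gamma_i(\xi_i)-\mathrm E[\gamma_i(\xi_i)]\big)\to0\quad\text{w.p. 1}, \tag{5}$$

and, w.p. 1,

$$\left|\frac{G(x,\xi_i)}{\phi_i(\xi_i)}-\frac{G(x',\xi_i)}{\phi_i(\xi_i)}\right|\le\gamma_i(\xi_i)\,\gamma(\|x-x'\|_2)\quad\text{for all }i\text{ and all }x,x'\in\mathscr X. \tag{6}$$

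This wording makes two conventions explicit. First, one null set serves all pairs $x,x'$. Feng et al. (2018) use the condition in this way when they apply it at random points in the proof of their Theorem 3. Second, the modulus $\gamma$ is nonnegative. If instead the $\gamma_i$ are known to be nonnegative, one may replace $\gamma$ by $|\gamma|$.

**Theorem 1** Under Assumptions 1, 2, and 3, $\|\widehat g_N-g\|_\infty\to0$ w.p. 1.

*Proof.* Let $K>0$ be a constant larger than the supremum in (4). By (5), w.p. 1, $\frac1N\sum_{i=1}^N\gamma_i(\xi_i)\le K$ for all large $N$. Averaging (6) over $i$ shows that, w.p. 1, for all large $N$,

$$|\widehat g_N(x)-\widehat g_N(x')|\le K\gamma(\|x-x'\|_2)\quad\text{for all }x,x'\in\mathscr X. \tag{7}$$

Fix $\varepsilon>0$, and choose $\delta>0$ so that $K\gamma\le\varepsilon$ on $(0,\delta)$. By compactness, there is a nonrandom map $\pi:\mathscr X\to\mathscr X$ with finitely many values such that $\|x-\pi(x)\|_2<\delta$ for all $x$. By (7), $\|\widehat g_N-\widehat g_N\circ\pi\|_\infty\le\varepsilon$ for large $N$. By Assumption 2 at the finitely many values of $\pi$, $\|\widehat g_N\circ\pi-g\circ\pi\|_\infty\to0$ w.p. 1. Hence

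$$\limsup_{N\to\infty}\|\widehat g_N-g\circ\pi\|_\infty\le\varepsilon\quad\text{w.p. 1}. \tag{8}$$

For any fixed $x$, there is an outcome at which (8) holds and $\widehat g_N(x)\to g(x)$, so $|g(x)-g(\pi(x))|\le\varepsilon$. This inequality does not involve the outcome, and therefore $\|g\circ\pi-g\|_\infty\le\varepsilon$. Adding it to (8) gives $\limsup_N\|\widehat g_N-g\|_\infty\le2\varepsilon$ w.p. 1. Now take $\varepsilon=1,\frac12,\frac13,\dots$. □

We turn to the problems in (3). Write $\widehat\vartheta_N$ and $\widehat S_N$ for the optimal value and solution set of the first, and $\vartheta_*$ and $S_*$ for those of the second. For nonempty sets $A$ and $B$, let $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, where $\operatorname{dist}(a,B)=\inf_{b\in B}\|a-b\|_2$.

**Theorem 2** Under Assumptions 1, 2, and 3, $g$ is continuous and $S_*$ is nonempty. Moreover, w.p. 1, every $\widehat S_N$ is nonempty, $\widehat\vartheta_N\to\vartheta_*$, and $\mathbb D(\widehat S_N,S_*)\to0$.

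Feng et al. (2018) also assume lower semicontinuity of $G(\cdot,\xi)$, an integrable lower bound on $G$, and solution sets that are nonempty and lie in a common compact set. None of these is needed. We use the following standard deterministic argument (compare Van der Vaart 2000, Theorem 5.7, and Shapiro et al. 2009, Theorem 5.3).

**Lemma 1** Let continuous real functions $f_N$ converge uniformly to $f$ on a nonempty compact subset of a Euclidean space. Then $f$ is continuous, all these functions attain their minima, $\min f_N\to\min f$, and $\mathbb D(\operatorname{argmin}f_N,\operatorname{argmin}f)\to0$.

*Proof.* A uniform limit of continuous functions is continuous, and the minima are attained by compactness. Put $\Delta_N=\|f_N-f\|_\infty$. Then $|\min f_N-\min f|\le\Delta_N$, so every minimizer $x$ of $f_N$ satisfies $f(x)\le\min f+2\Delta_N$.

Given $r>0$, the points at distance at least $r$ from $\operatorname{argmin}f$ form a compact, possibly empty, set. On this set, $f\ge\min f+\eta$ for some $\eta>0$. Once $2\Delta_N<\eta$, it contains no minimizer of $f_N$. □

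*Proof of Theorem 2.* On the event where (6) holds, every $\widehat g_N$ is continuous, because $\gamma(\delta)\to0$ as $\delta\downarrow0$. Apply Lemma 1 at each outcome in this event for which $\|\widehat g_N-g\|_\infty\to0$. By Theorem 1, this covers almost every outcome. □

## 3 RESULTS WITH CONVERGENT NUISANCE PARAMETERS

Now let $\mathscr X=\mathscr Y\times\mathscr Z$ and $x=(y,z)$. We optimize over $y$, while $z$ is set to a random vector $Z_N\in\mathscr Z$. The dependence of $Z_N$ on the samples is unrestricted.

**Assumption 4** The sequence $Z_N$ converges w.p. 1 to a random vector $Z_*$.

Both factors of $\mathscr X$ are compact, so $Z_*\in\mathscr Z$ w.p. 1. Define functions on $\mathscr Y$ by $\widehat g_N^Z(y)=\widehat g_N(y,Z_N)$ and $g^Z(y)=g(y,Z_*)$.

**Theorem 3** Under Assumptions 1–4, $\|\widehat g_N^Z-g^Z\|_\infty\to0$ w.p. 1.

*Proof.* The triangle inequality gives

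$$\|\widehat g_N^Z-g^Z\|_\infty\le\|\widehat g_N-g\|_\infty+\sup_{y\in\mathscr Y}|g(y,Z_N)-g(y,Z_*)|.$$

W.p. 1, the first term tends to zero by Theorem 1. So does the second, because $g$ is continuous by Theorem 2, and hence uniformly continuous on $\mathscr X$. □

Let $\widehat\vartheta_N^Z$ and $\widehat S_N^Z$ be the minimum and the set of minimizers of $\widehat g_N^Z$ on $\mathscr Y$. Define $\vartheta_*^Z$ and $S_*^Z$ in the same way for $g^Z$.

**Theorem 4** Under Assumptions 1–4, w.p. 1, the sets $S_*^Z$ and $\widehat S_N^Z$ are nonempty, $\widehat\vartheta_N^Z\to\vartheta_*^Z$, and $\mathbb D(\widehat S_N^Z,S_*^Z)\to0$.

*Proof.* W.p. 1, the functions $\widehat g_N^Z$ are continuous by (6) and converge uniformly to $g^Z$ by Theorem 3. Apply Lemma 1 on $\mathscr Y$. □

## 4 EXAMPLES: THE CONVENTIONS IN THE LIPSCHITZ CONDITION

The following examples are not used in the proofs. They show that Theorem 1 becomes false if either convention stated after Assumption 3 is dropped.

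**Example 1** (Null sets that depend on $x,x'$.) Let $\mathscr X=\Xi=[0,2]$. Set $G(x,\xi)=-1$ if $\xi=x$, and $G(x,\xi)=0$ otherwise, so that $g=0$. Draw the $\xi_i$ independently, with $\phi_i=1/(i+1)$ on $[0,1]$ and $\phi_i=i/(i+1)$ on $(1,2]$.

For a fixed $x$, w.p. 1 no sample equals $x$. Thus Assumptions 1 and 2 hold, and the inequality in (6) holds w.p. 1 for each fixed pair, with $\gamma=\gamma_i=0$. However, the second Borel–Cantelli lemma shows that, w.p. 1, $\xi_N\le1$ infinitely often. For each such $N$,

$$\widehat g_N(\xi_N)\le-\frac{N+1}{N}<-1.$$

Uniform convergence fails, and so does convergence of the optimal values. This happens even though $G$ is bounded and lower semicontinuous in $x$.

**Example 2** (Negative $\gamma$ and $\gamma_i$.) Let $\mathscr X=\{0\}\cup\{1/k:k\ge1\}$ and $\Xi=[0,\infty)$. Set $G(0,\cdot)=0$ and $G(1/k,\cdot)=4^{-k}\mathbf 1_{[k,k+1)}$, so that $g\le1/4$. Choose positive integers $k_i\to\infty$ so slowly that $\sum_i4^{-k_i}/i=\infty$. Draw the $\xi_i$ independently. On $[k,k+1)$ with $k\ge1$, let $\phi_i=4^{-k}/i$ if $k=k_i$, and $\phi_i=2^{-k-1}$ otherwise. Spread the remaining mass uniformly over $[0,1)$.

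Assumption 1 holds. For fixed $x$, all but finitely many summands in (2) are independent, identically distributed, and bounded, with mean $g(x)$. Hence Assumption 2 holds.

As a function of $x$, the $i$th summand is nonzero at no more than one point $1/k$, where it equals $2^{1-k}$ or, if $k=k_i$, equals $i$. That point is at distance $1/(k(k+1))$ from the rest of $\mathscr X$. The summand therefore has a finite nonrandom Lipschitz bound $L_i$, and (4)–(6) hold with $\gamma(t)=-t$ and $\gamma_i=-L_i$.

By the second Borel–Cantelli lemma, w.p. 1, $\xi_N\in[k_N,k_N+1)$ infinitely often. For each such $N$ we have $\widehat g_N(1/k_N)\ge1$, so uniform convergence fails.

## 5 CONCLUSION

On a compact parameter set, a pointwise strong law and the stochastic Lipschitz condition of Assumption 3 give the single estimate (8). That estimate places both the SAA and its target near the same nonrandom step function, which proves uniform convergence. Continuity of the target, existence of minimizers, and consistency of optimal values and solutions are then consequences, also in the presence of convergent nuisance parameters.
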